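# Distributed Optimization with Nearly Orthogonal Data: A Sharp Threshold in the Partition Parameter of CoCoA⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoCoA⁺ framework describes how a dataset is split over $K$ machines by one number $\sigma'\in[1,K]$, and its known rates vary smoothly with this number. We determine the best rates that any method can guarantee in terms of $\sigma'$, and find a sharp threshold at $K/(K-1)$. For $\ell_2$-regularized Lipschitz losses, the minimax error after $T$ rounds decays geometrically below the threshold and has order $1/T^2$ at or above it. We compute this error up to an absolute constant for all $T$, $K$ and $\sigma'$. For smooth losses we find the exact optimal linear rate. If some pairs of machines hold orthogonal data, the same formulas hold with $K$ replaced by a Lovász number. The lower bounds cover every randomized protocol that sends $o(d^2)$ bits in dimension $d$. We also show that unmodified CoCoA⁺ with arbitrary local solvers converges linearly everywhere below the threshold, and that general strongly convex regularizers destroy the threshold.

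## 1. Motivation

Ma, Konečný, Jaggi, Smith, Jordan, Richtárik and Takáč [1], extending [2], showed how to turn any single-machine solver for regularized loss minimization into a distributed method. In their framework, CoCoA⁺, the interaction between machines enters through a parameter $\sigma'$, which they interpret as the difficulty of the partition. It equals $1$ when different machines hold orthogonal data, and it never needs to exceed $K$.

Their bounds on the number of rounds grow linearly with $\sigma'$. Acceleration improves such bounds by a square root [3, 4]. Neither kind of bound explains what happens near $\sigma'=1$. At that value an $\ell_2$-regularized problem is solved in one round, yet for Lipschitz losses the bounds remain polynomial in the inverse accuracy.

We ask how far these guarantees can be improved when $\sigma'$ is known. The answer depends on a feature absent from the existing bounds: the position of $\sigma'$ relative to $K/(K-1)$.

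### 1.1 Contributions

*A Sharp Threshold.* For Lipschitz losses, a uniform linear rate is possible if and only if $\sigma'<K/(K-1)$. For smooth losses, the same condition decides whether the rate stays bounded away from one as the regularization vanishes.

*Matching Bounds.* We determine the minimax error for Lipschitz losses up to an absolute constant, including the transition between the two regimes. For smooth losses we determine the exact rate.

*Arbitrary Overlap Patterns.* When a graph specifies which machines may hold non-orthogonal data, the optimal rates depend on it only through the Lovász number of its complement.

*Arbitrary Protocols.* The lower bounds assume nothing about local computation or the form of the messages. Our hard instances give the machines correlated inputs, and we prove a round-by-round bound that allows for this.

*Consequences for CoCoA⁺.* The original method converges linearly throughout the range where any method can. For the general regularizers allowed in [1], even exactly orthogonal partitions are hard.

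### 1.2 Outline

Section 2 states the problem and the communication model. Section 3 describes the methods behind the upper bounds. Section 4 contains the main results, Section 5 discusses related work, and Section 6 gives examples. All proofs are in the appendix.

## 2. Background and Problem Formulation

### 2.1 Problem Formulation

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $\|x_i\|\le1$, and let $\ell_i:\mathbb R\to\mathbb R$ be convex. The problem is

$$\min_w\ P(w):=\frac1n\sum_{i=1}^n\ell_i(x_i^Tw)+\lambda g(w).\tag{1}$$

Except in Corollary 4.4, we take $g=\frac12\|\cdot\|^2$. The dual objective is then

$$D(\alpha)=-\frac{\|X\alpha\|^2}{2\lambda n^2}-\frac1n\sum_i\ell_i^*(-\alpha_i),$$

and a dual point gives the primal point $w(\alpha)=X\alpha/(\lambda n)$. Write $P^\star=D^\star$ for the optimal value.

*Notation.* Machine $k$ holds the examples and losses indexed by $\mathcal P_k$, and its examples form the matrix $X_k$. Unmarked matrix norms are spectral. As in [1], put

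$$\sigma_k=\|X_k\|^2,\qquad\sigma_{\max}=\max_k\sigma_k,\qquad\sigma=\sum_k\sigma_k|\mathcal P_k|.$$

Let $G$ be the block diagonal matrix with blocks $X_k^TX_k$. For additive aggregation, the condition that [1] imposes on $\sigma'$ is

$$X^TX\preceq\sigma'G.\tag{2}$$

### 2.2 Technical Assumptions

Fix a graph $H$ on $\{1,\dots,K\}$ with at least one edge. A partition *respects* $H$ if $X_k^TX_l=0$ for all distinct non-adjacent $k,l$. The setting of [1] is the complete graph, which imposes no condition.

Let $\vartheta\in[2,K]$ be the Lovász number of the complement of $H$. For the complete graph, $\vartheta=K$. We use two standard facts [10, Theorems 3 and 5; see also 11].

- **(L1)** There are unit vectors $c_1,\dots,c_K\in\mathbb R^K$ with $c_k^Tc_l=-1/(\vartheta-1)$ on every edge of $H$.
- **(L2)** There are unit vectors $u_1,\dots,u_K\in\mathbb R^K$, orthogonal for distinct non-adjacent indices, whose Gram matrix has largest eigenvalue $\vartheta$.

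Fix $1<\sigma'\le\vartheta$. Lemma 3.1 shows that larger values are never needed. We study two classes of instances. In both, $n$, $d$ and $\lambda$ are arbitrary, and the partition respects $H$ and satisfies (2).

**Assumption 2.1 (Smooth class).** The losses are nonnegative and $(1/\gamma)$-smooth, $P(0)\le1$, and $\sigma_{\max}/(\lambda\gamma n)\le\kappa$.

**Assumption 2.2 (Lipschitz class).** The losses are $L$-Lipschitz and $L^2\sigma/(\lambda n^2)\le R^2$.

The parameters $\kappa$ and $R$ are those appearing in [1, Theorems 4.2 and 4.3]. For fixed local accuracy and up to logarithmic terms, those theorems reach error $\epsilon$ in $O((1+\kappa\sigma')\log(1/\epsilon))$ and $O(\sigma'R^2/\epsilon)$ rounds, respectively.

**Assumption 2.3 (Protocols).** The machines know $n,d,\lambda,g,H$ and the class parameters, and they share random bits. In each of $T\ge1$ rounds, all machines simultaneously broadcast a bit string. Each string is an arbitrary measurable function of the sender's input, the random bits and the earlier rounds. Message lengths are fixed in advance and total at most $B(d)$, where $B(d)=o(d^2)$ as $d\to\infty$. The output $\hat w$ is a function of the transcript and the random bits.

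For either class, the minimax error is

$$\mathcal E_T=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\,[P(\hat w)-P^\star].$$

Set $\mu=1/\kappa$ for the smooth class and $\mu=0$ for the Lipschitz class. Our rates are expressed through

$$m=\max\{0,\ \vartheta-(\vartheta-1)\sigma'\},\qquad Q=\frac{\sigma'+\mu}{m+\mu},\qquad\rho=\frac{\sqrt Q-1}{\sqrt Q+1},\tag{3}$$

with $\rho=1$ if $m=\mu=0$. We abbreviate $a=m+\mu$ and $b=\sigma'+\mu$. Note that $m>0$ exactly when $\sigma'<\vartheta/(\vartheta-1)$.

## 3. The Framework

### 3.1 The Local Subproblems

With subproblem parameter $\hat\sigma\ge\sigma'$, CoCoA⁺ asks machine $k$ to maximize

$$\mathcal G_k(\delta_k)=-\frac{\|X\alpha\|^2}{2K\lambda n^2}-\frac{\langle X\alpha,X_k\delta_k\rangle}{\lambda n^2}-\frac{\hat\sigma\|X_k\delta_k\|^2}{2\lambda n^2}-\frac1n\sum_{i\in\mathcal P_k}\ell_i^*\big(-\alpha_i-(\delta_k)_i\big).$$

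It then adds the returned updates to $\alpha$. A local solver has *quality* $\Theta\in[0,1)$ if

$$\mathbb E[\max\mathcal G_k-\mathcal G_k(\delta_k)]\le\Theta\,[\max\mathcal G_k-\mathcal G_k(0)].$$

Condition (2) makes the sum of the subproblems a lower model of $D$. It also limits how loose that model can be.

**Lemma 3.1.** *Every partition that respects $H$ satisfies $X^TX\preceq\vartheta G$. If it satisfies (2), then $X^TX\succeq mG$.*

We now change coordinates. Let the columns of $Y_k$ be an orthonormal basis of the range of $X_k$. Put $Y=[Y_1,\dots,Y_K]$ and $\Gamma=Y^TY$. The inequalities $mG\preceq X^TX\preceq\sigma'G$ are equivalent to $mI\preceq\Gamma\preceq\sigma'I$. Taking $\sqrt\lambda\,w$ as the new primal variable gives

$$P(w)=\tfrac12\|w\|^2+\sum_k\phi_k(Y_k^Tw),\qquad\phi_k(y)=\frac1n\sum_{i\in\mathcal P_k}\ell_i\big(x_i^TY_ky/\sqrt\lambda\big).\tag{4}$$

We use this scaling unless stated otherwise.

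The block separable function $\phi=\sum_k\phi_k$ is $\kappa$-smooth under Assumption 2.1. Under Assumption 2.2, $\phi_k$ has Lipschitz constant $L\sqrt{\sigma_k|\mathcal P_k|}/(n\sqrt\lambda)$, so $\phi$ is $R$-Lipschitz. The dual problem is to minimize

$$F(z)=\tfrac12\|Yz\|^2+h(z),\qquad h(z)=\phi^*(-z).$$

A minimizer satisfies $F(z^\star)=-P^\star$ and $w^\star=Yz^\star$. The function $h_0=h-\frac\mu2\|\cdot\|^2$ is convex. In the Lipschitz class, $\operatorname{dom}h$ lies in the ball of radius $R$.

Proximal steps on $h$ and $h_0$ split over the machines. Under the substitution $Y_kz_k=X_k\alpha_k/(n\sqrt\lambda)$, each block has the form of $\mathcal G_k$, with a different linear term and quadratic weight.

### 3.2 Communication Efficient Implementation

Suppose $a>0$, and put

$$M=\Gamma+\mu I,\qquad\tau=(ab)^{-1/2},\qquad C=\frac{(a+b)I-2M}{b-a}.$$

Once $Yz$ is known, each machine can compute its block of $Cz$.

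**Algorithm 1.** Set $r^0=\tilde r^{-1}=0$. For $t=0,\dots,T-1$:

1. Compute $z^t=\operatorname{prox}_{\tau h_0}(r^t)$ and $\tilde r^t=2z^t-r^t$ locally.
2. Use one round to form $w^t=\sum_kY_kz_k^t$.
3. Set $r^{t+1}=2\rho Cz^t-\rho^2\tilde r^{t-1}$ locally.

**Lemma 3.2.** *Let $h_0$ be any proper closed convex function, and let $z^\star$ minimize $\frac12\|z\|_M^2+h_0(z)$, where $\|z\|_M^2=z^TMz$. Then*

$$\|z^{T-1}-z^\star\|\le2\rho^T\|z^\star\|_M/\sqrt a.$$

Near and above the threshold, we also use a standard accelerated method [18].

**Lemma 3.3.** *In the Lipschitz class, start from any distributed point $z^0$ with $\|z^0\|\le R$. In $S$ rounds the machines can compute a shared vector $\bar w$ and a distributed vector $\bar z$ with*

$$P(\bar w)+F(\bar z)\le16\sigma'R\,\|z^0-z^\star\|/S^2.$$

Both methods send one vector per machine per round. Appendix A.4 shows that $O(d)$ bits per vector suffice.

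## 4. Main Results

### 4.1 Complexity Bounds

The first two theorems hold for every $H$, every $\sigma'\in(1,\vartheta]$ and every $T\ge1$.

**Theorem 4.1 (Smooth loss functions).** *Under Assumption 2.1,*

$$\frac{\kappa\sigma'}{16(1+\kappa\sigma')}\,\rho^{2T}\ \le\ \mathcal E_T\ \le\ 4\kappa\sigma'Q\,\rho^{2T}.$$

*In particular, $\lim_{T\to\infty}\mathcal E_T^{1/T}=\rho^2$. The lower bound already holds for the quadratic loss.*

**Theorem 4.2 (Lipschitz continuous loss functions).** *There are absolute constants $c,c'>0$ such that, under Assumption 2.2,*

$$c\,R^2\Big(m+\frac{\sigma'}{T^2}\Big)\rho^T\ \le\ \mathcal E_T\ \le\ c'R^2\Big(m+\frac{\sigma'}{T^2}\Big)\rho^T.$$

*Thus $\mathcal E_T$ decays geometrically if $\sigma'<\vartheta/(\vartheta-1)$, and has order $\sigma'R^2/T^2$ otherwise. The lower bound already holds for the absolute loss.*

The upper bounds above use exact local solutions. Linear convergence below the threshold needs neither exact solutions nor a new algorithm.

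**Theorem 4.3 (Arbitrary local solvers).** *In either class, additive CoCoA⁺ with parameter $\hat\sigma\ge\sigma'$ and local solvers of quality $\Theta$ satisfies*

$$\mathbb E[D^\star-D(\alpha^T)]\le\Big(1-(1-\Theta)\frac{m+\mu}{\hat\sigma+\mu}\Big)^T\big(D^\star-D(\alpha^0)\big).$$

*In the Lipschitz class, the primal error of $w(\alpha)$ is at most $2R\sqrt{2\sigma'(D^\star-D(\alpha))}$.*

The analysis of [1] treats all $1$-strongly convex regularizers alike. The improvement below the threshold cannot extend to all of them.

**Corollary 4.4 (General regularizers).** *Enlarge the Lipschitz class to allow $g(w)=\frac12\|w\|^2+\lambda_1\sum_{j\in\mathcal J}|w_j|$, where $\lambda_1\ge0$ and the coordinate set $\mathcal J$ are known to all machines. Then $\mathcal E_T\ge c\,\sigma'R^2/T^2$ for every $\sigma'\in[1,\vartheta]$, including $\sigma'=1$.*

### 4.2 Discussion and Interpretations of Convergence Results

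For smooth losses, the optimal number of rounds is asymptotic to $\log(1/\epsilon)/(2\log(1/\rho))$ as $\epsilon\to0$. For large $Q$ this is about $\frac14\sqrt Q\log(1/\epsilon)$.

At or above the threshold, $Q=1+\kappa\sigma'$ is exactly the factor in [1]. That factor can therefore be replaced by its square root, and by nothing of smaller order. Below the threshold, $Q\le\sigma'/m$ however small $\lambda$ is.

For Lipschitz losses just below the threshold, the error follows $\sigma'R^2/T^2$ for about $\sqrt{\sigma'/m}$ rounds and then decays geometrically.

These are dimension-free, worst-case results. The hard instances have $n=\Theta(d)$ and $\lambda=\Theta(1/n)$, with $d$ very large in terms of $T$ and the class parameters. The lower bounds do not address fixed dimension or random partitions. In Theorem 4.1 the rates match, but the prefactors need not.

## 5. Discussion and Related Work

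*Distributed Dual Methods.* Accelerated CoCoA⁺ [3] attains dual error of order $1/T^2$, and Zheng et al. [4] give accelerated primal guarantees. Our upper bounds above the threshold have the order that these works lead one to expect. Yang et al. [5] analyze exactly orthogonal partitions. Lee and Chang [6] prove linear convergence for several non-smooth losses, with constants that depend on the instance. Theorem 4.2 determines when a linear rate can be uniform given $\sigma'$.

*Spectral Bounds.* Lemma 3.1 is a block form of Hoffman's eigenvalue bound [12] as sharpened by Lovász [10]. For consistent linear systems, accelerated projection methods converge at a rate governed by the nonzero spectrum of $\Gamma$ [21].

The closest result to the easy side of our threshold is due to Velasevic et al. [9, Theorem 4.3]. They bound the corresponding condition number when all cosines between local data spaces are below $1/(K-1)$. These cosines are at most $\sigma'-1$, so their bound already gives good conditioning for $\sigma'<K/(K-1)$. We show that no protocol can move this threshold, and identify the optimal rates on both sides.

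*Communication Lower Bounds.* Arjevani and Shamir [7] prove multi-round lower bounds under a structural assumption on the algorithm, and ask for bounds without it. Chen et al. [8] treat restricted algorithms for data partitioned by features. Neither work constrains $\sigma'$. Our lower bounds respect every prescribed $\sigma'$ and $H$, and need no structural assumption.

*Proof Techniques.* The reduction to polynomial approximation follows Nemirovsky [14]. Tracking the overlap with a hidden direction round by round is familiar from query lower bounds [15]. The bound on the Fisher information of a transcript is that of Barnes, Han and Özgür [13]. Algorithm 1 combines the Peaceman–Rachford contraction [16] with a dilation of the kind used by O'Connor and Vandenberghe [17].

## 6. Numerical Examples

Known values of the Lovász number [10] give the following thresholds.

| Overlap graph $H$ | $\vartheta$ | Threshold for $\sigma'$ |
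|---|---|---|
| Complete | $K$ | $K/(K-1)$ |
| Bipartite | $2$ | $2$ |
| Odd cycle of length $K$ | $1+1/\cos(\pi/K)$ | $1+\cos(\pi/K)$ |

Take the complete graph with $K=100$ and smooth losses with $\kappa=10^4$. At $\sigma'=1.005$, formula (3) gives about $0.65$ rounds for each further decimal digit of accuracy. At $\sigma'=1.011$, it gives about $58$. The factor $1+\kappa\sigma'$ in [1] changes by $0.6\%$ between these two cases.

## 7. Conclusion

The value of knowing $\sigma'$ depends on its position relative to $\vartheta/(\vartheta-1)$. Below this threshold, the analysis of CoCoA⁺ improves to a linear rate without smoothness. At or above it, acceleration is the only possible gain in order. With many mutually overlapping machines, the favorable range has width only $1/(K-1)$.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Multiply block $(k,l)$ of a positive semidefinite matrix by $c_k^Tc_l$. By the Schur product theorem, the result is positive semidefinite. By (L1), this operation fixes $G$ and multiplies $X^TX-G$ by $-1/(\vartheta-1)$. Applying it to $X^TX$ and to $\sigma'G-X^TX$ gives

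$$G-\frac{X^TX-G}{\vartheta-1}\succeq0,\qquad(\sigma'-1)G+\frac{X^TX-G}{\vartheta-1}\succeq0.$$

Together with $X^TX\succeq0$, these are the two claims. ∎

### A.2 Proof of Lemma 3.2

Since $aI\preceq M\preceq bI$, we have $\|C\|\le1$. Define

$$J=\begin{pmatrix}C&(I-C^2)^{1/2}\\(I-C^2)^{1/2}&-C\end{pmatrix},\qquad\tilde M=\frac{a+b}2I-\frac{b-a}2J.$$

The matrix $J$ is symmetric with $J^2=I$, and the upper left block of $\tilde M$ is $M$. Checking the two eigenspaces of $J$ gives

$$I-\tau\tilde M=\rho J(I+\tau\tilde M),\qquad(I-\tau\tilde M)^2=(1-Q^{-1/2})^2\tilde M/a.\tag{5}$$

Reflected proximal maps are nonexpansive. Hence

$$\mathcal T(r,q)=\rho J\big(2\operatorname{prox}_{\tau h_0}(r)-r,\ -q\big)$$

is a $\rho$-contraction.

Let $(r^t,q^t)$ be its iterates from $(0,0)$, and define $z^t,\tilde r^t$ as in step 1 of Algorithm 1. Then

$$(r^{t+1},q^{t+1})=2\rho J(z^t,0)-\rho J(r^t,q^t).$$

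The first block of $J(r^t,q^t)$ is $\rho\tilde r^{t-1}$. So $r^t$ is the sequence of Algorithm 1.

Put $(r^\star,q^\star)=(I-\tau\tilde M)(z^\star,0)$. Then $r^\star=z^\star-\tau Mz^\star$, so optimality gives $\operatorname{prox}_{\tau h_0}(r^\star)=z^\star$. Also $(2z^\star-r^\star,-q^\star)=(I+\tau\tilde M)(z^\star,0)$. By (5), $(r^\star,q^\star)$ is the fixed point of $\mathcal T$, and

$$\|z^{T-1}-z^\star\|\le\|r^{T-1}-r^\star\|\le\rho^{T-1}(1-Q^{-1/2})\|z^\star\|_M/\sqrt a.$$

Finally, $1-Q^{-1/2}=\rho(1+Q^{-1/2})\le2\rho$. ∎

### A.3 Proof of Lemma 3.3

Let $\eta_0=1$, and define $\eta_{j+1}>0$ by $(1-\eta_{j+1})/\eta_{j+1}^2=1/\eta_j^2$. Induction gives $\eta_j\le2/(j+2)$ and $\sum_{j<S}1/\eta_j=1/\eta_{S-1}^2$. With $\bar z^0=z^0$, iterate

$$\begin{aligned}
w^j&=Y\big((1-\eta_j)\bar z^j+\eta_jz^j\big),\\
F_j(u)&=\langle w^j,Yu\rangle-\tfrac12\|w^j\|^2+h(u),\\
z^{j+1}&=\arg\min_u\big\{F_j(u)+\tfrac{\eta_j\sigma'}2\|u-z^j\|^2\big\},\\
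\bar z^{j+1}&=(1-\eta_j)\bar z^j+\eta_jz^{j+1}.
\end{aligned}$$

Only $w^j$ requires communication.

Since $F(u)-F_j(u)=\frac12\|Yu-w^j\|^2$, we have $F_j\le F$ and

$$F(\bar z^{j+1})\le F_j(\bar z^{j+1})+\tfrac12\sigma'\eta_j^2\|z^{j+1}-z^j\|^2.$$

Convexity of $F_j$ and strong convexity of the subproblem now give, for every $u$,

$$F(\bar z^{j+1})\le(1-\eta_j)F(\bar z^j)+\eta_jF_j(u)+\tfrac12\sigma'\eta_j^2\big(\|u-z^j\|^2-\|u-z^{j+1}\|^2\big).$$

The first term on the right is absent when $j=0$. Divide by $\eta_j^2$ and sum. With $\bar z=\bar z^S$ and $\bar w=\eta_{S-1}^2\sum_{j<S}w^j/\eta_j$, Jensen's inequality yields

$$F(\bar z)\le\langle\bar w,Yu\rangle-\tfrac12\|\bar w\|^2+h(u)+\tfrac12\sigma'\eta_{S-1}^2\big(\|u-z^0\|^2-\|u-z^S\|^2\big).$$

For $u=z^\star$, the first three terms on the right sum to at most $F(z^\star)$. Hence $\|z^S-z^\star\|\le\|z^0-z^\star\|$.

For $u\in-\partial\phi(Y^T\bar w)$, they sum to $-P(\bar w)$. The points $u,z^0,z^S$ lie in the ball of radius $R$, so

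$$\|u-z^0\|^2-\|u-z^S\|^2\le4R\|z^S-z^0\|\le8R\|z^0-z^\star\|.$$

The claim follows from $\eta_{S-1}\le2/S$. ∎

### A.4 Proofs of the Upper Bounds in Theorems 4.1 and 4.2

We use the inequality $F(z)-F(z^\star)\ge\frac12\|z-z^\star\|_M^2$, which follows from convexity of $h_0$.

*Smooth losses.* Here $F(0)=-\inf\phi\le0$ and $-F(z^\star)=P^\star\le1$, so $\|z^\star\|_M^2\le2$. The function $P$ is $\kappa b$-smooth. By Lemma 3.2,

$$P(w^{T-1})-P^\star\le\frac{\kappa b\sigma'}2\cdot\frac{8\rho^{2T}}a=4\kappa\sigma'Q\rho^{2T}.$$

*Lipschitz losses.* If $m=0$, apply Lemma 3.3 with $z^0=0$ and $S=T$. Now let $m>0$.

Suppose first that $Q\le9$. On the ball of radius $R\sqrt{\sigma'}$, which contains $Y(\operatorname{dom}h)$, the function $P$ is $2R\sqrt{\sigma'}$-Lipschitz. Lemma 3.2 gives $\|z^{T-1}-z^\star\|\le6R\rho^T$. The error is therefore at most $12\sigma'R^2\rho^T\le108\,mR^2\rho^T$.

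Suppose next that $Q>9$, and let $S=\lceil\sqrt Q\rceil$. Since $2S+1\le\frac92(\sqrt Q-1)$ and $\rho^{-1}=1+2/(\sqrt Q-1)$, we have $\rho^{-(2S+1)}\le e^9$. If $T\le2S+1$, Lemma 3.3 run for $T$ rounds gives error at most $16e^9\sigma'R^2\rho^T/T^2$. Otherwise put $T'=T-2S-1$ and use three phases.

1. Apply Lemma 3.3 from zero for $S$ rounds. This gives $F(\bar z)-F(z^\star)\le16mR^2$, and hence $\|\bar z-z^\star\|_M^2\le32mR^2$.
2. Share $Y\bar z$ in one round. Then run Algorithm 1 for $T'$ rounds on $F(\bar z+\cdot)$, whose separable part is $h(\bar z+\cdot)+\langle\Gamma\bar z,\cdot\rangle$. This gives a point of $\operatorname{dom}h$ within $12R\rho^{T'}$ of $z^\star$.
3. Apply Lemma 3.3 from that point for $S$ rounds.

The final error is at most $192\,mR^2\rho^{T'}\le192e^9mR^2\rho^T$.

*Finite messages.* Fix $T$ and the class parameters. All transmitted vectors are bounded uniformly over the class. Every update is either a proximal map or an affine map with uniformly bounded linear part. Also, $P$ is uniformly Lipschitz on bounded sets.

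Rounding each message to Euclidean accuracy $\delta\le1$ therefore changes the final error by $O(\delta)$, uniformly in $n$ and $d$. A $\delta$-net of a bounded ball in $\mathbb R^d$ has $2^{O(d)}$ points. Letting $\delta\to0$ proves the stated bounds on $\mathcal E_T$. ∎

### A.5 Proofs of the Lower Bounds in Theorems 4.1 and 4.2

We first choose a spectrum on which polynomials of degree $T$ perform badly. We then realize it by a partition that respects $H$ and satisfies (2). Finally, we show that after randomization no protocol does better than a polynomial.

#### A.5.1 A Hard Spectrum

Let $\omega(s)=s/(s+\mu)$ in the smooth case and $\omega(s)=s^2$ in the Lipschitz case. Call a real polynomial $p$ *admissible* if $\deg p\le T$ and $p(-\mu)=1$. Define

$$e_T=\inf_{p\text{ admissible}}\ \max_{s\in[m,\sigma']}\omega(s)p(s)^2.$$

**Lemma A.1.** *In the smooth case, $e_T\ge\sigma'\rho^{2T}/(16b)$. In the Lipschitz case, $\sqrt{e_T}\ge\frac1{10}(m+\sigma'/T^2)\rho^T$. For every $e'\in(0,e_T)$ there are points $s_1,\dots,s_{N_0}\in(m,\sigma')$ and probability weights $\chi_j$ such that*

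$$\sum_j\chi_j\,\omega(s_j)p(s_j)^2\ge e'\quad\text{for all admissible }p.\tag{6}$$

*Proof.* Put $s(y)=\frac{\sigma'+m}2-\frac{\sigma'-m}4(y+1/y)$. This maps the unit circle onto $[m,\sigma']$. With $\rho_0=(\sqrt{\sigma'}-\sqrt m)/(\sqrt{\sigma'}+\sqrt m)$,

$$s(y)=\tfrac{(\sqrt{\sigma'}+\sqrt m)^2}4(1-\rho_0y)(1-\rho_0/y),\qquad s(y)+\mu=\tfrac{(\sqrt a+\sqrt b)^2}4(1-\rho y)(1-\rho/y).$$

In particular, $s(\rho)=-\mu$. If $\deg p\le T$, then $y^Tp(s(y))$ is a polynomial in $y$. The maximum modulus principle gives

$$\max_{[m,\sigma']}|p|\ge\rho^T|p(-\mu)|.\tag{7}$$

In the smooth case, apply the same principle to

$$\frac{\sqrt{\sigma'}+\sqrt m}{\sqrt a+\sqrt b}\cdot\frac{1-\rho_0y}{1-\rho y}\,y^Tp(s(y)).$$

Its squared modulus on the unit circle is $\omega p^2$. For admissible $p$, its value at $y=\rho$ is at least $\frac{\sqrt{\sigma'}}{2\sqrt b}\cdot\frac12\rho^T$. This proves the first bound.

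In the Lipschitz case, let $p$ be admissible, and put $q(s)=sp(s)$ and $q_{\max}=\max_{[m,\sigma']}|q|$. By (7), $q_{\max}\ge m\rho^T$. Since $q'(0)=1$, applying (7) to $q'$ and using Markov's inequality for polynomials gives

$$\rho^T\le\max_{[m,\sigma']}|q'|\le\frac{2(T+1)^2}{\sigma'-m}\,q_{\max}.$$

Hence $(m+\sigma'/T^2)\rho^T\le\big(2m+(\sigma'-m)/T^2\big)\rho^T\le10\,q_{\max}$.

For (6), take nested finite grids in $(m,\sigma')$ with dense union, each containing at least $T+1$ points. The values $\inf_p\max_{\text{grid}}\omega p^2$ increase to $e_T$. Indeed, near-minimizers are bounded at $T+1$ fixed points, so a subsequence converges, and its limit obeys the limiting bound on a dense set. On a grid whose value exceeds $e'$, the minimax theorem supplies the weights. It applies because the sum in (6) is convex in $p$ and linear in $\chi$, and the simplex is compact. ∎

#### A.5.2 A Hard Partition

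Fix points and weights as in (6). For large $N$, let

$$A=\operatorname{diag}(s_1,\dots,s_{N_0},1,\dots,1)\in\mathbb R^{N\times N}.$$

Its spectrum lies in $(m,\sigma')\subset(0,\vartheta)$. Let $\beta\ne0$ be a fixed vector supported on the first $N_0$ coordinates, to be chosen later. Put $N'=(K+1)N$ and $d=KN'$. Using both (L1) and (L2), define the isometries

$$\Phi_k=\begin{pmatrix}(A/\vartheta)^{1/2}\\c_k\otimes(I-A/\vartheta)^{1/2}\end{pmatrix}\in\mathbb R^{N'\times N},\qquad\bar Y_k=u_k\otimes\Phi_k\in\mathbb R^{d\times N}.$$

Every product $\Phi_k^T\Phi_l$ is an affine function of $A$. On edges of $H$ it equals $(A-I)/(\vartheta-1)$.

Write $I+W$ for the Gram matrix of the $u_k$. Then $W$ is supported on the edges of $H$, and $-I\preceq W\preceq(\vartheta-1)I$. For $\bar Y=[\bar Y_1,\dots,\bar Y_K]$,

$$\bar Y^T\bar Y=I+W\otimes\frac{A-I}{\vartheta-1}.$$

Consequently,

$$\|\bar Y\|^2\le\max_{s\in\operatorname{spec}A}\max\Big\{s,\ 1+\frac{1-s}{\vartheta-1}\Big\}<\sigma',\tag{8}$$

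with slack independent of $N$.

Let $\pi$ be a unit vector with $W\pi=(\vartheta-1)\pi$. Then $\bar u=\vartheta^{-1/2}\sum_k\pi_ku_k$ is a unit vector, whereas

$$\Big\|\sum_k\pi_k\,u_k\otimes c_k\Big\|^2=1-\frac{\pi^TW\pi}{\vartheta-1}=0.$$

With the isometry $\Xi=\bar u\otimes\binom{I_N}{0}\in\mathbb R^{d\times N}$, we obtain

$$\Psi:=\sum_k\pi_k\bar Y_k=\Xi A^{1/2},\qquad\bar Y_k^T\Psi=\pi_kA,\qquad\bar Y\bar Y^T\Xi=\Xi A.\tag{9}$$

*Randomization.* Draw the following independently:

- a Haar orthogonal matrix $U$ on $\mathbb R^{N'}$;
- matrices $O_k$, Haar among the orthogonal maps of $\mathbb R^N$ that fix $\beta$;
- standard Gaussian matrices $Z_k\in\mathbb R^{N'\times N}$.

For a small fixed $\varepsilon>0$, put

$$V_k=U\Phi_kO_k,\qquad\tilde V_k=V_k+\frac\varepsilon{\sqrt N}Z_k,\qquad Y_k=u_k\otimes\big(\tilde V_k(\tilde V_k^T\tilde V_k)^{-1/2}\big).$$

The data of machine $k$ will be a function of $\tilde V_k$ and will lie in the range of the isometry $Y_k$. The factors $u_k$ ensure that the partition respects $H$ exactly.

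We use the Gaussian tail bound [20]

$$\Pr\big(\|Z_k\|>2\sqrt{N'}+s\big)\le e^{-s^2/2}\qquad(s\ge0).\tag{10}$$

The event $\Omega=\{\max_k\|Z_k\|\le3\sqrt{N'}\}$ has probability tending to one. On $\Omega$,

$$\|Y_k-(I\otimes U)\bar Y_kO_k\|\le6\varepsilon\sqrt{K+1}.$$

By (8), condition (2) holds on $\Omega$ once $\varepsilon$ is small.

For $w\in\mathbb R^d$, write $\underline w=(I\otimes U^T)w$. Since $O_k\beta=\beta$, on $\Omega$ we also have

$$\|Y_k^Tw-\pi_k\beta\|=\|\bar Y_k^T\underline w-\pi_k\beta\|+O(\varepsilon\|w\|).\tag{11}$$

#### A.5.3 What a Protocol Can Learn

Define $\mathcal K_t=\operatorname{span}\{\beta,A\beta,\dots,A^{t-1}\beta\}$ and $\mathcal S_t=\sum_k\Phi_k\mathcal K_t$. Both are $\{0\}$ for $t=0$. Since $\Phi_l^T\Phi_k$ is affine in $A$,

$$\Phi_l\Phi_l^T\mathcal S_t\subset\mathcal S_{t+1}.\tag{12}$$

**Lemma A.2.** *Let $N\ge3$. Consider a deterministic protocol with $T$ rounds and $B$ bits, in which machine $k$ receives $\tilde V_k$. Let $y\in\mathbb R^{N'}$ be a function of the transcript with $\|y\|\le1$. For every fixed unit vector $v\perp\mathcal S_T$,*

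$$\mathbb E\langle y,Uv\rangle^2=O\big(1/N+B/N^2\big).$$

*The implied constant depends only on $K$, $T$ and $\varepsilon$.*

*Proof.* Let $\mathsf M_t$ be the transcript of the first $t$ rounds. For $k\ge1$, let $\mathcal F_{k,t}$ be generated by $(V_k,Z_k,\mathsf M_t)$. Let $\mathcal F_{0,t}$ be generated by $\mathsf M_t$ alone. Put $r=1+B/N$. For deterministic $v$, define a seminorm by

$$[v]_{k,t}^2=\sup_\Lambda\ \mathbb E\,(Uv)^T\Lambda(Uv).$$

The supremum is over $\mathcal F_{k,t}$-measurable matrices with $0\preceq\Lambda\preceq I$ and $\mathbb E\operatorname{tr}\Lambda\le r$. It measures how well party $k$ can locate $Uv$ after $t$ rounds.

*Step 1: the score of the transcript.* Fix $t\ge1$. For a transcript value $\mathsf m$, let $\mathcal A_{k,\mathsf m}$ be the set of inputs on which machine $k$ sends its messages in $\mathsf m$ when shown the preceding rounds of $\mathsf m$. Then

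$$\{\mathsf M_t=\mathsf m\}=\bigcap_k\{\tilde V_k\in\mathcal A_{k,\mathsf m}\}.$$

Let $f_{k,\mathsf m}(V)=\Pr(V+\varepsilon N^{-1/2}Z_k\in\mathcal A_{k,\mathsf m})$. This function is smooth with bounded gradient, and it is either positive everywhere or identically zero. Differentiating the Gaussian density and using independence of the $Z_k$ gives

$$\bar Z_k:=\frac\varepsilon{\sqrt N}\nabla\log f_{k,\mathsf M_t}(V_k)=\mathbb E[Z_k\mid V_1,\dots,V_K,\mathsf M_t].$$

The set $\mathcal A_{k,\mathsf M_t}$ is determined by $\mathsf M_{t-1}$ and machine $k$'s own message in round $t$. Therefore $\bar Z_k$ is $\mathcal F_{k,t-1}$-measurable. This one-round delay drives the induction.

Suppose a standard Gaussian vector $Z$ has conditional mean $\bar z$ on an event of probability $p$. Jensen's inequality gives

$$e^{\|\bar z\|^2}\le\mathbb E\,e^{\langle\bar z,Z\rangle}/p=e^{\|\bar z\|^2/2}/p,$$

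so $\|\bar z\|^2\le2\ln(1/p)$. Apply this conditionally on $V_1,\dots,V_K$ and average over the at most $2^B$ transcripts. We obtain $\mathbb E\|\bar Z_k\|_F^2\le2B$.

Define

$$\Delta_k=\bar Z_kV_k^T-V_k\bar Z_k^T,\qquad\Lambda_k=\frac{\Delta_k^T\Delta_k}{\max\{\|\Delta_k\|^2,\,36N'\}}.$$

The matrix $\Lambda_k$ is $\mathcal F_{k,t-1}$-measurable, satisfies $0\preceq\Lambda_k\preceq I$, and has $\mathbb E\operatorname{tr}\Lambda_k\le8B/(36N')\le r$. By Jensen's inequality and (10),

$$\mathbb E(\|\Delta_k\|^2-36N')_+\le4\,\mathbb E(\|Z_k\|^2-9N')_+\le24.$$

Hence, for every unit vector $v$,

$$\mathbb E\|\Delta_kUv\|^2\le36N'[v]_{k,t-1}^2+24.\tag{13}$$

For $t=0$ the transcript is empty. We then take $f_{k,\mathsf m}=1$ and $\Delta_k=0$.

*Step 2: rotations that one party cannot see.* Fix $l\in\{0,\dots,K\}$. If $l=0$, let $\mathcal V=\mathbb R^{N'}$. Otherwise, let $\mathcal V$ be either $\Phi_l(\beta^\perp)$ or $(\operatorname{range}\Phi_l)^\perp$. In all cases $\dim\mathcal V\ge N-1$. We claim that every unit vector $v\in\mathcal V$ satisfies

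$$[v]_{l,t}^2=O\Big(\frac rN+\max_{k\ge1}\,[v]_{k,t-1}^2\Big),\tag{14}$$

where the maximum is omitted if $t=0$.

Extend $v$ by vectors $v_j$ to an orthonormal basis of $\mathcal V$, and put $\xi=Uv$ and $\xi_j=Uv_j$. For a fixed $j$, let $\mathsf R_s=\exp\big(s(v_jv^T-vv_j^T)\big)$. Replace $U$ by $U\mathsf R_s$. If $l\ge1$, also replace $O_l$ by $\Phi_l^T\mathsf R_s^T\Phi_lO_l$.

When $l\ge1$, the rotation $\mathsf R_s$ commutes with $\Phi_l\Phi_l^T$, and $\Phi_l^T\mathsf R_s^T\Phi_l$ is orthogonal and fixes $\beta$. The substitution thus preserves the joint law in every case, and it leaves $V_l$ unchanged when $l\ge1$. Its derivatives at $s=0$ are

$$\dot\xi=\xi_j,\qquad\dot\xi_j=-\xi,\qquad\dot V_k=(\xi_j\xi^T-\xi\xi_j^T)V_k\quad(k\ne l).$$

Take any $\Lambda$ allowed in the definition of $[v]_{l,t}$. Write $\Lambda_{\mathsf m}$ for its value when $\mathsf M_t=\mathsf m$. This is a function of $(V_l,Z_l)$ if $l\ge1$, and a constant if $l=0$. Integrating out the other noises gives

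$$\mathbb E\,\xi_j^T\Lambda\xi=\sum_{\mathsf m}\mathbb E\Big[\xi_j^T\Lambda_{\mathsf m}\xi\ \mathbf 1\{\tilde V_l\in\mathcal A_{l,\mathsf m}\}\prod_{k\ne l}f_{k,\mathsf m}(V_k)\Big],$$

where $k$ ranges over machines and the indicator is omitted if $l=0$.

The right side is unchanged by the substitution. Neither $\Lambda_{\mathsf m}$ nor the indicator depends on $s$, and the remaining factors have bounded derivatives. We may therefore differentiate under the expectation. Since $\langle\bar Z_k,\dot V_k\rangle=\xi_j^T\Delta_k\xi$, we get

$$\mathbb E\,\xi^T\Lambda\xi=\mathbb E\,\xi_j^T\Lambda\xi_j+\frac{\sqrt N}\varepsilon\sum_{k\ne l}\mathbb E\big[(\xi_j^T\Lambda\xi)(\xi_j^T\Delta_k\xi)\big].$$

Let $q=\mathbb E\,\xi^T\Lambda\xi$, and note that $\mathbb E\|\Lambda\xi\|^2\le q$. Summing over the at least $N-2$ indices $j$ and applying Cauchy–Schwarz yields

$$(N-2)q\le r+\frac{K\sqrt N}\varepsilon\sqrt q\,\max_k\big(\mathbb E\|\Delta_k\xi\|^2\big)^{1/2}.$$

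Thus

$$q\le\frac{2r}{N-2}+\frac{K^2N}{\varepsilon^2(N-2)^2}\max_k\mathbb E\|\Delta_k\xi\|^2.$$

Together with (13), this proves (14).

*Step 3: induction over rounds.* We show that, for $0\le t<T$,

$$[v]_{l,t}^2=O(r/N)\,\|v\|^2\quad\text{for all }l\ge1\text{ and }v\perp\mathcal S_{t+1}.\tag{15}$$

Split $v=v'+v''$, where $v'=\Phi_l\Phi_l^Tv$. Since $v\perp\Phi_l\beta$, we have $v'\in\Phi_l(\beta^\perp)$. Also $v''\perp\operatorname{range}\Phi_l$. By (12), both parts are orthogonal to $\mathcal S_t$.

Apply (14) to each part. If $t\ge1$, the maximum in (14) is bounded by (15) for $t-1$. The triangle inequality then gives (15) for $t$.

Finally, let $v\perp\mathcal S_T$ be a unit vector. Combining (14) for $l=0$ with (15) for $t=T-1$ gives $[v]_{0,T}^2=O(r/N)$. The choice $\Lambda=yy^T$ proves the lemma. ∎

#### A.5.4 Reduction to Polynomials

In both families of instances below, the losses are nonnegative. The value $P(0)$ does not depend on the random draw and is bounded uniformly in $N$.

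If $\|w\|^2>2P(0)$, then $P(w)>P(0)$. Minimizers therefore satisfy $\|w\|^2\le2P(0)$. We may assume the same of the output, since replacing a larger output by zero only improves it.

Fix the protocol's random bits; all estimates below are uniform in them. We run the protocol off $\Omega$ as well, extending its message functions arbitrarily where necessary. Write $w$ for its output and $\Pi_0$ for the projection of $\mathbb R^N$ onto the first $N_0$ coordinates.

Let $x$ be a unit vector in the range of $\Pi_0$ that is orthogonal to $A^{1/2}\mathcal K_T$. Then $v=\binom x0$ is orthogonal to $\mathcal S_T$, and

$$x^T\Xi^T\underline w=\big\langle(\bar u^T\otimes I)w,\ Uv\big\rangle.$$

Apply Lemma A.2 to an orthonormal basis of such vectors $x$, which has at most $N_0$ elements. Since $B=o(N^2)$, there is a random polynomial $q$ of degree less than $T$ with

$$\mathbb E\,\big\|\Pi_0\Xi^T\underline w-A^{1/2}q(A)\beta\big\|^2\to0\qquad(N\to\infty).\tag{16}$$

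The polynomial $p(s)=1-(s+\mu)q(s)$ is admissible.

The instances lie in the required class on $\Omega$. The protocol's worst-case error is therefore at least $\mathbb E[\mathbf 1_\Omega(P(w)-P^\star)]$, averaged over its random bits. In each case below we let $N\to\infty$, then $\varepsilon\to0$, and then $e'\to e_T$.

#### A.5.5 Proof of the Lower Bound in Theorem 4.1

Choose $\beta_j=\sqrt{2\chi_j/\kappa}$ for $j\le N_0$. Let $X_k=Y_k$, $n=KN$ and $\lambda=1/(\kappa n)$. Give machine $k$ the label vector $\pi_k\beta/\sqrt\lambda$, and use the loss $\frac12(\,\cdot-\text{label})^2$. Then $\gamma=\sigma_{\max}=1$, and (4) becomes

$$P(w)=\tfrac12\|w\|^2+\frac\kappa2\sum_k\|Y_k^Tw-\pi_k\beta\|^2.$$

Since $P(0)=1$, Assumption 2.1 holds.

Let $\bar P$ be the same function with $\bar Y_k$ in place of $Y_k$. By (11), on $\Omega$,

$$P(w)-P^\star\ge\bar P(\underline w)-\min\bar P-O(\varepsilon).$$

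By (9), the minimizer of $\bar P$ is $\Xi A^{1/2}(A+\mu I)^{-1}\beta$. The Hessian of $\bar P$ leaves the range of $\Xi$ invariant and acts there as $\kappa(A+\mu I)$. Hence

$$\bar P(\underline w)-\min\bar P\ge\frac\kappa2\sum_{j\le N_0}(s_j+\mu)\Big((\Xi^T\underline w)_j-\frac{\sqrt{s_j}\,\beta_j}{s_j+\mu}\Big)^2.$$

By (16), the right side differs in mean by $o(1)$ from

$$\sum_j\chi_j\frac{s_j}{s_j+\mu}p(s_j)^2,$$

which is at least $e'$ by (6). Taking the limits gives $\mathcal E_T\ge e_T$. Lemma A.1 and the identity $\sigma'/b=\kappa\sigma'/(1+\kappa\sigma')$ finish the proof. ∎

#### A.5.6 Proof of the Lower Bound in Theorem 4.2

Kashin's theorem [19] provides an absolute constant $c_0>0$ and, for every $N$, a matrix $E\in\mathbb R^{N\times2N}$ with $EE^T=I$ and

$$c_0\|y\|\le(2N)^{-1/2}\|E^Ty\|_1\le\|y\|\quad\text{for all }y\in\mathbb R^N.$$

Let $\zeta_j=\frac12c_0R\sqrt{\chi_j}$ for $j\le N_0$ and $\zeta_j=0$ otherwise, and set $\beta=A\zeta$. Give machine $k$ the data $X_k=|\pi_k|Y_kE$ and the label vector $|\pi_k|\pi_kE^T\beta/\sqrt\lambda$. Use the absolute loss.

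The examples have norm at most one. We have $L=1$, $n=2KN$, $\sigma_k=\pi_k^2$ and $\sigma=2N$. Choosing $\lambda=2N/(R^2n^2)$ satisfies Assumption 2.2. The objective (4) is

$$P(w)=\tfrac12\|w\|^2+\frac R{\sqrt{2N}}\sum_k|\pi_k|\,\big\|E^T(Y_k^Tw-\pi_k\beta)\big\|_1.$$

In particular, $P(0)\le R\|\beta\|$.

Work on $\Omega$. By (9), $\bar Y_k^T\Psi\zeta=\pi_k\beta$. Evaluating $P$ at $(I\otimes U)\Psi\zeta$ and using (11) gives

$$P^\star\le\tfrac12\|\Psi\zeta\|^2+O(\varepsilon).$$

For the output $w$, Kashin's inequality, (11) and the triangle inequality give

$$P(w)\ge\tfrac12\|\underline w\|^2+c_0R\,\|\Psi^T\underline w-\beta\|-O(\varepsilon).$$

By convexity and $\Psi^T\Psi=A$,

$$\tfrac12\|\underline w\|^2-\tfrac12\|\Psi\zeta\|^2\ge\langle\zeta,\Psi^T\underline w-\beta\rangle.$$

Since $\|\zeta\|=c_0R/2$, these three inequalities yield

$$P(w)-P^\star\ge\tfrac12c_0R\,\|\Pi_0\Psi^T\underline w-\beta\|-O(\varepsilon).$$

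By (9) and (16), the norm on the right differs in mean by $o(1)$ from

$$\|p(A)A\zeta\|=\tfrac12c_0R\Big(\sum_j\chi_js_j^2p(s_j)^2\Big)^{1/2}\ge\tfrac12c_0R\sqrt{e'}.$$

Taking the limits gives $\mathcal E_T\ge\frac14c_0^2R^2\sqrt{e_T}$. By Lemma A.1, the theorem holds with $c=c_0^2/40$. ∎

### A.6 Proof of Theorem 4.3

Define the seminorm $|\delta|^2=\delta^TG\delta/(\lambda n^2)$. By Lemma 3.1, the quadratic part of $D$ is $m$-strongly concave in this seminorm. In the smooth case, each $\ell_i^*$ is $\gamma$-strongly convex, and $\frac\gamma n\|\delta\|^2\ge\mu|\delta|^2$. So $D$ is $a$-strongly concave in both classes.

The sum of the local objectives is

$$\mathcal G(\delta)=D(\alpha+\delta)-\frac{\delta^T(\hat\sigma G-X^TX)\delta}{2\lambda n^2}.$$

Therefore

$$D(\alpha+\delta)-\tfrac12(\hat\sigma-m)|\delta|^2\le\mathcal G(\delta)\le D(\alpha+\delta).$$

For $s\in[0,1]$, strong concavity gives

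$$\mathcal G\big(s(\alpha^\star-\alpha)\big)-D(\alpha)\ge s\big(D^\star-D(\alpha)\big)+\tfrac s2\big(a-(\hat\sigma+\mu)s\big)|\alpha^\star-\alpha|^2.$$

The last term vanishes for $s=a/(\hat\sigma+\mu)$. By the quality of the local solvers, the returned update $\delta$ satisfies

$$\mathbb E\,D(\alpha+\delta)-D(\alpha)\ge(1-\Theta)\big(\max\mathcal G-D(\alpha)\big)\ge(1-\Theta)\,s\,\big(D^\star-D(\alpha)\big).$$

Iterating proves the first claim.

For the second claim, let $\alpha$ be dual feasible and put $w=X\alpha/(n\sqrt\lambda)$, which is $w(\alpha)$ in the scaling (4). The quadratic part of $D$ gives $\frac12\|w-w^\star\|^2\le D^\star-D(\alpha)$. Both $w$ and $w^\star$ lie in the ball of radius $R\sqrt{\sigma'}$, on which $P$ is $2R\sqrt{\sigma'}$-Lipschitz. ∎

### A.7 Proof of Corollary 4.4

We use the original scaling (1). Let $s=\sigma'/\vartheta$. Consider the absolute-loss instances of Theorem 4.2 with partition parameter $\vartheta$ and with $sR^2$ in place of $R^2$. Since $\vartheta\ge2$, these parameters give $m=0$. Every protocol therefore has worst-case error at least $c\,sR^2\vartheta/T^2=c\,\sigma'R^2/T^2$ on these instances.

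Without communicating, machine $k$ replaces each of its examples by

$$x_i'=\big(\sqrt s\,x_i,\ \sqrt{1-s}\ c_k\otimes x_i\big).$$

Inner products within a machine are unchanged. Across an edge of $H$, they are multiplied by

$$s-\frac{1-s}{\vartheta-1}=\frac{\sigma'-1}{\vartheta-1}.$$

The new partition respects $H$, and

$$X'^TX'=G+\frac{\sigma'-1}{\vartheta-1}(X^TX-G)\preceq\sigma'G.$$

Keep the losses. Set $\lambda'=s\lambda$ and

$$g(w,w')=\tfrac12\|w\|^2+\tfrac12\|w'\|^2+\|w'\|_1/\lambda'.$$

Then $\sigma/(\lambda'n^2)\le R^2$, so the new instance belongs to the enlarged class.

The average loss is $1$-Lipschitz in $w'$. Hence the new objective $P'$ satisfies

$$P'(w,w')\ge P'(w,0)=P(\sqrt s\,w).$$

The two optimal values agree, and any output $(w,w')$ for $P'$ gives an output $\sqrt s\,w$ for $P$ with no larger error. The dimension has grown only by the factor $K+1$, so the bit budget remains $o(d^2)$. The lower bound therefore transfers. ∎
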